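# Strategic Capacity Choice with Asymmetric Generators: Sharp Cost Conditions for a Unique Equilibrium under Linear Demand with a Logconcave Intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generators that each build capacity in one technology before demand is known and then sell in a competitive spot market without network constraints. Gürkan, Özdemir and Smeers (2013) conjectured that, for linear demand with a logconcavely distributed intercept, this game has a unique pure equilibrium even when costs are asymmetric. We prove the conjecture for any number of firms, assuming only a nondecreasing hazard rate, whenever no firm's operating cost exceeds any firm's total unit cost. This cost condition is exact: from any set of technologies that violates it, one can form a market with no pure equilibrium and a market with several, both with logconcave densities. For two technologies and given numbers of firms, we find the exact cost threshold for at most one equilibrium. For a duopoly, the conjecture holds if and only if the difference in operating costs is at most the sum of the two investment costs. The positive result for any number of firms also holds for inelastic demand with a price cap, provided the density is continuous.

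**Keywords:** electricity markets, generation investment, asymmetric costs, logconcavity, existence and uniqueness of equilibrium.

**JEL codes:** C62, C72, D43, L94

## 1 Introduction

In this paper, we determine for which sets of technologies logconcave demand uncertainty guarantees a unique equilibrium in the closed loop capacity game of Gürkan, Özdemir and Smeers (2013), henceforth GÖS. Firm $k$ has unit operating cost $c_k$ and unit investment cost $\kappa_k$. The firms choose capacities strategically, and a competitive spot market then dispatches them in merit order. Equilibrium always means Nash equilibrium in pure strategies.

The symmetric case is well understood. GÖS treat identical firms under a logconcave density or a monotone hazard rate; see also Grimm and Zoettl (2008). With linear demand, that case is the Cournot model of Lagerlöf (2006), for which Leonardos and Melolidakis (2019) prove uniqueness under weaker distributional conditions. More generally, firms with a common operating cost play an ordinary Cournot game. The theory of logconcave inverse demand then applies (Amir (1996), von Mouche and Quartieri (2013)).

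When operating costs differ, a firm's profit depends on several partial sums of capacities, and that theory no longer applies. For finitely many demand scenarios, Murphy and Smeers (2005) show that a duopoly with a Cournot spot market has at most one equilibrium and may have none. Grimm et al. (2022) compute all equilibria of a strategic peak-load pricing game and also give instances without any. Wogrin et al. (2012) show, for one load period and under cost restrictions, that closed loop and Cournot outcomes of asymmetric firms coincide. Zöttl (2010) studies firms that invest in portfolios of technologies.

For asymmetric firms and a continuous distribution, GÖS state an existence and uniqueness theorem for linear demand under a differential inequality on the density (their Theorem 4.12). On numerical evidence from duopolies, they conjecture that logconcavity is enough. For inelastic demand they give no such theorem.

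In the first part of our analysis, we prove existence and uniqueness for any number of firms under a nondecreasing hazard rate and the cost condition

$$\max_k c_k\ \le\ \min_k\,(c_k+\kappa_k). \tag{C}$$

It says that no firm could make a profit if the price never rose above the highest operating cost. The result covers linear demand (Theorem 4.1) and inelastic demand with a continuous density (Theorem 3.2).

In the second part, we find out what happens beyond (C) when demand is linear. Consider $n$ base-load firms with costs $(c_b,\kappa_b)$ and $L$ peak firms with costs $(c_p,\kappa_p)$, where $c_b<c_p$, and put $\delta=c_p-c_b-\kappa_b$. We obtain three exact statements.

- Logconcavity guarantees at most one equilibrium if and only if $n\delta\le L\kappa_p+\max\{\kappa_p,\delta\}$ (Theorem 4.4). Under logconcavity, two firms therefore never have several equilibria, while three firms can.
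- For $L=1$, logconcavity guarantees exactly one equilibrium if and only if $\delta\le\kappa_p\min\{1,2/n\}$ (Theorem 4.6). For a duopoly this reads $c_p-c_b\le\kappa_b+\kappa_p$.
- Fix a finite set of technologies, each of which may be used by any number of firms. Then logconcavity guarantees existence if and only if the set satisfies (C), and the same is true of uniqueness (Theorem 4.9).

Thus both halves of the unrestricted conjecture are false. Theorem 4.12 of GÖS also needs amendment, as Remark 4.8 explains.

Two of our arguments adapt ideas from Cournot theory. The induction along the merit order extends the device of expressing individual choices through an aggregate (Szidarovszky and Yakowitz (1977)). One step of Theorem 4.4 treats a firm as choosing total capacity, as in Amir and Lambson (2000).

Section 2 sets up the model. Sections 3 and 4 treat exogenous and endogenous demand, and Section 5 concludes. All proofs are in the Appendix.

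## 2 Set up

### 2.1 Notation

**Parameters**

- $K$: number of firms
- $c_k$: unit operating cost of firm $k$, with $0\le c_1\le\dots\le c_K$
- $\kappa_k>0$: unit investment cost of firm $k$

**Variables**

- $x_k\ge0$: capacity of firm $k$
- $X_m=x_1+\dots+x_m$: capacity of the first $m$ firms

We consider the two demand models of GÖS.

- **Exogenous demand.** Demand is a random quantity $D$, and the price under shortage is a cap $V>c_K$. We put $G(s)=P(D>s)$ and $c_{K+1}=V$.
- **Endogenous demand.** Inverse demand is $\alpha-\gamma q$, with $\alpha$ random and $\gamma>0$. We put $G(s)=P(\alpha>s)$ and $c_{K+1}=\infty$. Replacing each $x_k$ by $\gamma x_k$ gives the game with slope one and multiplies all profits by $\gamma$, so we take $\gamma=1$.

**Assumption 2.1.** *The survival function $G$ is continuous and logconcave.*

The hazard rate $h=-(\log G)'$, taken as a right derivative, is then nondecreasing where $G>0$. Every distribution with a logconcave density satisfies the assumption (Bagnoli and Bergstrom (2005)).

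### 2.2 Characterization of Expected Scarcity Rents

For an interval of prices $J$, which we call a *layer*, define

$$A_J(q)=|J|\,G(q)\quad\text{(exogenous)},\qquad A_J(q)=\int_J G(t+q)\,dt\quad\text{(endogenous)}.$$

We use the subscript $m$ for the layer $[c_m,c_{m+1})$. Empty layers contribute zero and are omitted from all arguments.

The spot price $p$ exceeds $t$ when demand at price $t$ exceeds the capacity with operating cost at most $t$. The expected scarcity rent of firm $k$ is $E(p-c_k)^+=\int_{c_k}^\infty P(p>t)\,dt$. Its expected profit is therefore

$$\Pi_k(x)=x_k\Big(\sum_{m=k}^K A_m(X_m)-\kappa_k\Big). \tag{1}$$

This is a rewriting of formulas (6) and (18) of GÖS. Define also

$$W_J=-A_J',\qquad h_J=W_J/A_J,\qquad r_J(y,q)=A_J(q)-yW_J(q).$$

Here $r_J(y,q)$ is the marginal revenue in layer $J$ of a firm that owns $y$ of the $q$ units offered there. Where profits are differentiable, an equilibrium satisfies the first-order conditions

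$$\sum_{m=k}^K r_m(x_k,X_m)\le\kappa_k,\quad\text{with equality if }x_k>0. \tag{2}$$

**Lemma 2.2.** *Let Assumption 2.1 hold, let $J,J'$ be layers of positive length, and let $0\le q\le\tilde q$.*

*(i) $A_J$ is finite, continuous, nonincreasing and logconcave, with $A_J\le|J|$ and $qA_J(q)\to0$ as $q\to\infty$. For endogenous demand it is continuously differentiable.*

*For exogenous demand, assume in (ii) and (iii) that $G$ is continuously differentiable on $\{q\ge0:G(q)>0\}$.*

*(ii) If $\sup J\le\inf J'$ and $A_{J'}(\tilde q)>0$, then $A_J(q)>0$ and $h_J(q)\le h_{J'}(\tilde q)$. Hence, for $y\ge0$, $r_{J'}(y,\tilde q)\ge0$ implies $r_J(y,q)\ge0$.*

*(iii) If $0\le y\le\tilde y$, $A_J(\tilde q)>0$ and $r_J(\tilde y,\tilde q)\ge0$, then*

$$r_J(y,q)\ge r_J(\tilde y,\tilde q)+(\tilde y-y)W_J(\tilde q).$$

*(iv) Let demand be endogenous, $J=[c,\infty)$, $R\ge0$ and $\kappa>0$. A point satisfying the first-order condition for maximizing $y(A_J(y+R)-\kappa)$ over $y\ge0$ is the unique maximizer.*

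*Proof.* See Appendix.

By (i), there is $\bar q>0$ with $\sum_m A_m(\bar q)<\min_k\kappa_k$. Any capacity of at least $\bar q$ makes a loss, so strategies may be restricted to $[0,\bar q]$.

## 3 The Capacity Game under Exogenous Random Demand

**Assumption 3.1.** *$G(0)=1$, $G$ is continuously differentiable on $\{q\ge0:G(q)>0\}$, and $V>c_k+\kappa_k$ for at least one $k$.*

**Theorem 3.2 (Existence and Uniqueness).** *Let demand be exogenous, and let Assumptions 2.1 and 3.1 and condition (C) hold. Then each $\Pi_k$ is quasiconcave in $x_k$, and the game has exactly one equilibrium.*

*Proof.* See Appendix.

**Remark 3.3.** A jump of the density at a positive minimum demand must be excluded, even for identical firms. Take two firms with $V-c=2$ and $\kappa=1$, and let $D$ be uniform on $[4,5]$. Profits are concave in own capacity while total capacity is at most $5$, and nonpositive beyond. When $x_1+x_2=4$, the left and right marginal profits of firm $k$ are $1$ and $1-2x_k$. Every such split with $x_1,x_2\ge1/2$ is therefore an equilibrium.

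## 4 The Capacity Game with a Random Linear Price-Demand Curve

Demand is endogenous throughout this section.

### 4.1 Any Number of Technologies

**Theorem 4.1 (Existence and Uniqueness).** *Under Assumption 2.1 and condition (C), each $\Pi_k$ is quasiconcave in $x_k$, and the game has exactly one equilibrium.*

*Proof.* See Appendix.

Identical firms always satisfy (C), so this contains the existence and uniqueness statement of Theorem 4.7 of GÖS.

### 4.2 Base-load and Peak Firms

Let there be $n\ge1$ base-load firms with costs $(c_b,\kappa_b)$ and $L\ge1$ peak firms with costs $(c_p,\kappa_p)$. Put

$$d=c_p-c_b>0,\qquad\delta=d-\kappa_b.$$

Condition (C) is $\delta\le0$. When $\delta>0$, a base-load firm can earn a profit even at the price $c_p$, so it may gain by expanding far enough to displace the peak firms.

Write $A=A_{[c_b,c_p)}$ and $B=A_{[c_p,\infty)}$, and use $A,B$ as subscripts for these layers. Where $B(q)>0$, let

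$$\rho(q)=\frac{1}{h_B(q)}=\frac{B(q)}{G(c_p+q)}.$$

Under Assumption 2.1 this function is positive and nonincreasing. Let $Z$ be total base-load capacity and $X$ total capacity. The profit per unit of capacity is $A(Z)+B(X)-\kappa_b$ for a base-load firm and $B(X)-\kappa_p$ for a peak firm.

**Lemma 4.2.** *Under Assumption 2.1, at any solution of (2) all base-load firms have the same capacity $x$ and all peak firms have the same capacity $w$. Moreover,*

$$w=\rho(X)\Big(1-\frac{\kappa_p}{B(X)}\Big)\ \text{ if }B(X)>\kappa_p,\qquad w=0\ \text{ otherwise}. \tag{3}$$

*The right-hand side is nonincreasing in $X$.*

*Proof.* See Appendix.

We denote such a profile by $(x,w)$. Base-load profits need not be quasiconcave when $\delta>0$, so we need a test for global optimality.

**Lemma 4.3.** *Under Assumption 2.1, let $(x,w)$ solve (2) with $x,w>0$. Put $\sigma=\rho(X)$ and $\theta=e^{-Lw/\sigma}$. Suppose that*

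*(a) $x\le2\sigma$;*

*(b) $B(q)\le\sigma G(c_p+q)$ for all $q\ge Z+2\sigma-x$;*

*(c) $\delta\le\theta\sigma$.*

*Then $(x,w)$ is an equilibrium. If $x<2\sigma$, every firm's best response at this profile is unique.*

*Proof.* See Appendix.

A *shifted exponential* distribution has $G(s)=\min\{1,e^{-(s-\mu)/\sigma}\}$, with $\mu\ge0$ and $\sigma>0$. Its density is logconcave.

**Theorem 4.4 (Uniqueness).** *If*

$$n\delta\le L\kappa_p+\max\{\kappa_p,\delta\}, \tag{4}$$

*then there is at most one equilibrium for every distribution satisfying Assumption 2.1. If (4) fails, there are at least two equilibria for some shifted exponential distribution.*

*Proof.* See Appendix.

Inequality (4) always holds when $n=1$. Existence is a separate matter.

**Proposition 4.5.**

*(i) If $L=1$ and $\delta\le\kappa_p$, an equilibrium exists under Assumption 2.1.*

*(ii) If $n=L=1$ and $\delta>\kappa_p$, there is no equilibrium for some shifted exponential distribution.*

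*(iii) If $n=1$ and $L\delta>4\kappa_p$, there is no equilibrium for some uniform distribution.*

*Proof.* See Appendix.

**Theorem 4.6 (Existence and Uniqueness with One Peak Firm).** *Let $L=1$. If $\delta\le\kappa_p\min\{1,2/n\}$, there is exactly one equilibrium for every distribution satisfying Assumption 2.1. Otherwise this conclusion fails for some logconcave density.*

*Proof.* See Appendix.

GÖS assume that no two firms have the same costs. The ties in our counterexamples are inessential.

**Proposition 4.7.** *The examples of multiplicity in Theorem 4.4 and of nonexistence in Proposition 4.5 persist under all sufficiently small changes of the individual firms' costs.*

*Proof.* See Appendix.

**Remark 4.8.** Theorem 4.12 of GÖS asserts existence and uniqueness when $\Phi'(s+C)+s\Phi''(s+C)>0$ for $s,C\ge0$, where $\Phi=1-G$. If this is required for all $s\ge0$, then $s\Phi'(s+C)$ is strictly increasing, which no integrable density allows. If it is required only on the support, uniform distributions satisfy it, and the conclusion can fail. Take

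$$(c_1,\kappa_1)=(1,2),\qquad(c_2,\kappa_2)=(11,1),\qquad\alpha\sim U[23.75,\,24.25].$$

By the proof of Proposition 4.5(iii), the only candidate for an equilibrium is $(x_1,x_2)=(10,1)$. Firm 1 earns $100$ there and $102$ by moving to $12.75$.

### 4.3 Characterization of Technologies that Guarantee a Unique Equilibrium

Let $T$ be a nonempty finite set of technologies $(c,\kappa)$, with $c\ge0$ and $\kappa>0$. A *$T$-market* consists of finitely many firms, each using one technology from $T$. A technology may be used by several firms or by none.

**Theorem 4.9.** *The following are equivalent.*

*(i) $\max_T c\le\min_T(c+\kappa)$.*

*(ii) Every $T$-market has exactly one equilibrium for every distribution satisfying Assumption 2.1.*

*(iii) Every $T$-market has at least one equilibrium for every logconcave density.*

*(iv) Every $T$-market has at most one equilibrium for every logconcave density.*

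*Proof.* See Appendix.

## 5 Conclusions

For linear demand, logconcavity guarantees a unique equilibrium in all markets formed from given technologies exactly when no operating cost exceeds any total unit cost. This condition can be checked from cost data alone. With two technologies and fixed numbers of firms there is some additional room. We have found it exactly for uniqueness, and for existence together with uniqueness when there is one peak firm.

We have not determined the exact threshold for existence alone in a fixed market with more than two firms. For exogenous demand we have proved only that (C) is sufficient.

## Appendix: Proofs

**Proof of Lemma 2.2.** (i) A logconcave function tending to zero decays at least exponentially. This gives finiteness and the limit. Continuity, monotonicity and the bound are immediate.

For endogenous demand, logconcavity follows from Prékopa's (1973) theorem that the integral over $t$ of a logconcave function of $(t,q)$ is logconcave in $q$. If $J$ has endpoints $u<v$, then $W_J(q)=G(u+q)-G(v+q)$, which is continuous. Here $G(\infty)=0$.

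(ii) For exogenous demand, $h_J=h_{J'}=h$. For endogenous demand, $G(\inf J'+q)>0$, so $A_J(q)>0$. Also $h_J(q)$ is the $G$-weighted average of $h$ over $J+q$, and likewise for $J'$. Thus

$$h_J(q)\le h(\inf J'+q)\le h_{J'}(q)\le h_{J'}(\tilde q),$$

where the last step uses (i). The final assertion follows from $r_J=A_J(1-yh_J)$.

(iii) We have $1-yh_J(\tilde q)\ge0$. By (i),

$$r_J(y,q)\ge A_J(q)\big(1-yh_J(\tilde q)\big)\ge A_J(\tilde q)\big(1-yh_J(\tilde q)\big),$$

and the last expression is the claimed bound.

(iv) Here $W_J>0$ wherever $A_J>0$. By (iii), if $r_J(y,y+R)\ge\kappa$ at some point, the inequality is strict at all smaller points. So the derivative of the objective is positive to the left of a point satisfying the first-order condition, and negative to its right. ∎

**Proof of Theorems 3.2 and 4.1.**

*Step 1: quasiconcavity and existence.* Fix $k$ and the rivals' capacities, and put $R_m=X_m-x_k$ for $m\ge k$. The profit from capacity $y$ is

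$$yA_K(y+R_K)+yE(y),\qquad E(y)=\sum_{k\le m<K}A_m(y+R_m)-\kappa_k.$$

The function $E$ is nonincreasing, and $E\le c_K-c_k-\kappa_k\le0$ by (C). Hence $yE(y)$ is nonincreasing. If $A_K(R_K)=0$, the whole profit is nonincreasing.

Otherwise the logconcave function $yA_K(y+R_K)$ has a maximizer $\bar y>0$, at which $A_K>0$ and $r_K(\bar y,\bar y+R_K)=0$. The profit is nonincreasing on $[\bar y,\infty)$. By Lemma 2.2(ii) and (iii), each $r_m(y,y+R_m)$ is nonnegative and nonincreasing on $[0,\bar y]$. So the profit is concave on $[0,\bar y]$, and it is quasiconcave on $[0,\infty)$.

A game with nonempty compact convex strategy sets and continuous payoffs that are quasiconcave in own strategy has an equilibrium (Debreu (1952)). Applying this on $[0,\bar q]^K$ gives existence.

*Step 2: at a nonzero equilibrium, $A_K(X_K)>0$ and $W_K(X_K)>0$.* Let $m$ be the last firm with $x_m>0$.

For endogenous demand, its first-order condition reads

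$$A_{[c_m,\infty)}(X_K)=\kappa_m+x_mG(c_m+X_K).$$

The left side is positive, so $G(c_m+X_K)>0$. The left side therefore exceeds $\kappa_m\ge c_K-c_m$. The layers below $c_K$ contribute at most $c_K-c_m$. Hence $A_K(X_K)>0$, and $W_K(X_K)=G(c_K+X_K)>0$.

For exogenous demand, firm $m$ makes no loss, so $G(X_K)>0$. If $G'(X_K)=0$, then $h=0$ and $G=1$ on $[0,X_K]$. Every firm's marginal profit is then $V-c_k-\kappa_k$. This is positive for some $k$, a contradiction.

*Step 3: uniqueness.* Let $x,\tilde x$ be equilibria with $X_K\le\tilde X_K$. We may assume $\tilde x\ne0$. By Step 2, profits are differentiable at both points, so (2) holds at both.

If $\tilde x_k>0$, then (2) and (C) give

$$r_K(\tilde x_k,\tilde X_K)\ge\kappa_k-\sum_{k\le m<K}A_m(\tilde X_m)\ge0.$$

By Lemma 2.2(ii), $r_m(\tilde x_k,\tilde X_m)\ge0$ for all $m\ge k$.

Suppose that $X_m\le\tilde X_m$ for all $m\ge k$, as is true for $k=K$. If $\tilde x_k>x_k$, Lemma 2.2(iii) yields

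$$\kappa_k\ge\sum_{m\ge k}r_m(x_k,X_m)\ge\kappa_k+(\tilde x_k-x_k)W_K(\tilde X_K)>\kappa_k.$$

Hence $\tilde x_k\le x_k$, and so $X_{k-1}\le\tilde X_{k-1}$. By downward induction, $\tilde x_k\le x_k$ for every $k$. Since $\tilde X_K\ge X_K$, the two equilibria coincide. ∎

**Proof of Lemma 4.2.** For a peak firm $j$, condition (2) reads $B(X)-\kappa_p\le w_jW_B(X)$, with equality if $w_j>0$. Since $W_B>0$ wherever $B>0$, this gives (3). Both factors in (3) are nonincreasing and positive when $B(X)>\kappa_p$.

Suppose some base-load firm is active, and put $W=W_A(Z)+W_B(X)$. If $w>0$, then $W\ge W_B(X)>0$. If $w=0$, then $W=G(c_b+X)$, which is positive because $A(X)+B(X)\ge\kappa_b$. In either case (2) gives every base-load firm the capacity

$$x=\frac{A(Z)+B(X)-\kappa_b}{W_A(Z)+W_B(X)}. \tag{5}$$

∎

**Proof of Lemma 4.3.** The peak firms play their unique best responses by Lemma 2.2(iv). A base-load firm that moves to $x+y$ earns

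$$\Pi(y)=(x+y)\big(A(Z+y)+B(X+y)-\kappa_b\big).$$

Put $y_0=2\sigma-x\ge0$.

*Deviations $y\le y_0$.* Let $\eta=h_A(Z)$, so that $\eta\le1/\sigma$ by Lemma 2.2(ii). By logconcavity,

$$\Pi(y)\le U_1(y):=(x+y)\big(A(Z)e^{-\eta y}+B(X)e^{-y/\sigma}-\kappa_b\big).$$

The second derivative of $(x+y)e^{-\lambda y}$ is $\lambda e^{-\lambda y}(\lambda(x+y)-2)$. So $U_1$ is strictly concave on $[-x,y_0]$. Also $U_1(0)=\Pi(0)$ and $U_1'(0)=\Pi'(0)=0$. Thus $\Pi(y)\le U_1(y)<\Pi(0)$ for all $y\ne0$ in that interval.

*Deviations $y\ge y_0$.* Put $q=Z+y$. By (b), $B'\le-B/\sigma$ on $[q,\infty)$, so $B(q+Lw)\le\theta B(q)$. By logconcavity,

$$\theta B(q)\le\theta B(X)e^{-(q-X)/\sigma}=B(X)e^{-y/\sigma}.$$

Consequently

$$\Pi(y)\le U_2(y):=(x+y)\big(A(q)+\theta B(q)-\kappa_b\big)\le U_1(y).$$

Write $G_b=G(c_b+q)$ and $G_p=G(c_p+q)$, so that $G_p\le G_b\le1$. We have $A(q)-\kappa_b\le\delta G_b$, $B(q)\le\sigma G_p$ and $x+y\ge2\sigma$. Therefore

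$$\begin{aligned}U_2'(y)&\le\delta G_b+\theta\sigma G_p-2\sigma\big(G_b-(1-\theta)G_p\big)\\&=(\delta-2\sigma)G_b+(2-\theta)\sigma G_p\\&\le(\delta-\theta\sigma)G_b\le0,\end{aligned}$$

by (c). Hence $\Pi(y)\le U_2(y_0)\le U_1(y_0)\le\Pi(0)$. The last inequality is strict if $y_0>0$. ∎

**Proof of Theorem 4.4.**

*Part 1: at most one equilibrium under (4).* Let $(x,w)$ and $(\tilde x,\tilde w)$ be distinct equilibria with $X\le\tilde X$. By Lemma 4.2, $\tilde w\le w$, $X<\tilde X$ and $x<\tilde x$. If $w=0$, both are equilibria of the game among the base-load firms alone, contrary to Theorem 4.1. So $w>0$.

We define a comparison profile $(\hat x,\hat w)$. If $\tilde w>0$, it is $(\tilde x,\tilde w)$. If $\tilde w=0$, choose $\hat X\in(X,\tilde X]$ with $B(\hat X)=\kappa_p$, and take $(\hat x,\hat w)=(\hat X/n,0)$. Write

$$\beta=B(X),\quad\hat\beta=B(\hat X),\quad\sigma=\rho(X),\quad\hat\sigma=\rho(\hat X),\quad\Delta=\hat X-X>0.$$

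In both cases

$$\hat x>x,\qquad\kappa_p\le\hat\beta<\beta,\qquad\hat\sigma\le\sigma,\qquad\hat w=\hat\sigma(1-\kappa_p/\hat\beta)\le w.$$

The comparison profile also has the following property.

(P) A base-load firm has nonnegative marginal profit at $\hat x$ and cannot gain by reducing its capacity.

This is clear if $\tilde w>0$. If $\tilde w=0$, then $r_J(\tilde x,\tilde X)=\kappa_b$ for $J=[c_b,\infty)$. By Lemma 2.2(iii), marginal profit in the comparison profile is then nonnegative on all of $[0,\hat x]$.

Put $a=r_A(x,Z)$ and $\hat a=r_A(\hat x,\hat Z)$. By (P), $\hat a+r_B(\hat x,\hat X)>0$. This gives $\hat a\ge0$: directly if the second term is negative, and by Lemma 2.2(ii) otherwise. Lemma 2.2(iii) now gives $\hat a\le a\le d$. From (2) and (P),

$$\frac x\sigma\ge1+\frac{a-\kappa_b}{\beta},\qquad\frac{\hat x}{\hat\sigma}\le1+\frac{\hat a-\kappa_b}{\hat\beta}\le1+\frac{a-\kappa_b}{\hat\beta}. \tag{6}$$

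For $j\in\{n-1,n\}$, let $N_j=j(a-\kappa_b)-L\kappa_p\le j\delta-L\kappa_p$. Combining (6) with the formulas for $w$ and $\hat w$ gives

$$\frac{j\hat x+L\hat w}{\hat\sigma}-\frac{jx+Lw}{\sigma}\le N_j\Big(\frac1{\hat\beta}-\frac1\beta\Big). \tag{7}$$

Inequality (4) means that one of the following two cases holds.

*Case 1: $n\delta\le(L+1)\kappa_p$.* Then $N_n\le\kappa_p\le\hat\beta$, and (7) gives

$$\frac{\Delta}{\hat\sigma}\le\frac{\hat X}{\hat\sigma}-\frac X\sigma\le1-\frac{\hat\beta}{\beta}<\log\frac{\beta}{\hat\beta}=\int_X^{\hat X}\frac{dq}{\rho(q)}\le\frac{\Delta}{\hat\sigma}.$$

This is a contradiction.

*Case 2: $(n-1)\delta\le L\kappa_p$.* Then $N_{n-1}\le0$. Let $Y=X-x>0$ and $\hat Y=\hat X-\hat x$ be the total capacities of a base-load firm's rivals. By (7), $\hat Y/\hat\sigma\le Y/\sigma$, so $\hat Y\le Y$. Equivalently, $\hat x-\Delta\ge x$. Also $\hat Z-\Delta\ge Z$, because $\hat w\le w$.

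For $0\le t\le\Delta$, define

$$\begin{aligned}M(t)&=r_A(x+t,Z+t)+r_B(x+t,X+t)-\kappa_b,\\ \hat M(t)&=r_A(\hat x-\Delta+t,\hat Z-\Delta+t)+r_B(\hat x-\Delta+t,X+t)-\kappa_b.\end{aligned}$$

These are a base-load firm's marginal profits in the two profiles when it brings total capacity to $X+t$. The equilibrium property of $(x,w)$ and (P) give

$$\int_0^\Delta M(t)\,dt\le0\le\int_0^\Delta\hat M(t)\,dt. \tag{8}$$

Since $\hat a\ge0$, Lemma 2.2(iii) shows that the $r_A$ term in $\hat M$ is nonnegative. A second application shows that it is at most the $r_A$ term in $M$. Hence

$$M(t)-\hat M(t)\ge(Y-\hat Y)W_B(X+t).$$

As $W_B>0$ on $[X,\hat X]$, this contradicts (8) if $\hat Y<Y$.

Suppose finally that $\hat Y=Y$. Then (7) forces $\hat\sigma=\sigma$ and $N_{n-1}=0$, and holds with equality. So $n\ge2$, $a=d$, and all inequalities in (6) are equalities. In particular $\hat a=d$, which implies $A=d$ on $[0,\hat Z]$. Since $\rho$ is constant on $[X,\hat X]$,

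$$\hat M(t)=\delta+\beta e^{-t/\sigma}\Big(1-\frac{x+t}{\sigma}\Big).$$

The equalities in (6) say that $\hat M(0)=\hat M(\Delta)=0$. The derivative of $\hat M$ has the sign of $x+t-2\sigma$, so $\hat M<0$ on $(0,\Delta)$. This again contradicts (8).

*Part 2: two equilibria when (4) fails.* Put $N=n\delta-L\kappa_p$, and choose $\beta$ with

$$\max\{\kappa_p,\delta\}<\beta<N.$$

Set

$$\sigma=\beta\exp\big(L(1-\kappa_p/\beta)\big),\qquad v_0=L\sigma(1-\kappa_p/\beta)>0,$$

so that $\sigma e^{-v_0/\sigma}=\beta$. We use the shifted exponential distribution with scale $\sigma$ and a location $\mu$ to be chosen.

We parametrize solutions of (2) by $v=c_p+X-\mu$, for $v$ near $v_0$. Then $B(X)=\sigma e^{-v/\sigma}$ and $\rho(X)=\sigma$, and (3) becomes

$$w(v)=\sigma-\kappa_pe^{v/\sigma}>0.$$

The quantity $c_p+Z-\mu$ equals $f(v):=v-Lw(v)$. It satisfies $f(v_0)=0$, $f'>1$ and $f<v$. Formula (5) becomes

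$$x(v)=\begin{cases}\sigma+\delta e^{v/\sigma},&v\le v_0,\\[2mm]\dfrac{\delta-f+\sigma(1-e^{-f/\sigma})+\sigma e^{-v/\sigma}}{1-e^{-f/\sigma}+e^{-v/\sigma}},&v\ge v_0.\end{cases}$$

Thus $(x(v),w(v))$ solves (2) when the location is

$$\mu(v)=c_p+nx(v)-f(v)>0.$$

Just to the left of $v_0$, we have $\mu'(v)=Ne^{v/\sigma}/\sigma-1>0$, because $N>\beta$. Just to the right, the numerator of $x(v)$ is positive and decreasing. Its denominator has derivative $(f'e^{-f/\sigma}-e^{-v/\sigma})/\sigma>0$. So $x'(v)<0$ and $\mu'(v)<0$ there.

Every location slightly below $\mu(v_0)$ is therefore attained at two points $v_-<v_0<v_+$ close to $v_0$. These give two solutions of (2), with different total capacities, for the same distribution.

It remains to apply Lemma 4.3. At $v_0$,

$$x=\sigma(1+\delta/\beta)<2\sigma,\qquad f+2\sigma-x>0,\qquad\theta\sigma=\beta>\delta.$$

These strict inequalities persist near $v_0$. The first and third give (a) and (c). The second gives (b), since $B(q)=\sigma G(c_p+q)$ whenever $c_p+q\ge\mu$. Both solutions are equilibria. ∎

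**Proof of Proposition 4.5.** (i) Consider profiles $(x,w)\in[0,\bar q]^2$. Add to each coordinate the marginal profit of a firm of that type, and project onto the square. This map is continuous, so it has a fixed point by Brouwer's theorem. Marginal profit is negative at own capacity $\bar q$, so the fixed point solves (2).

The peak firm is optimizing by Lemma 2.2(iv). If $w=0$, so are the base-load firms, for the same reason. If $x=0$, then $A(0)+B(X)\le\kappa_b$, and no base-load capacity is profitable.

Now let $x,w>0$, and put $\beta=B(X)$ and $\sigma=\rho(X)$. Note that $\beta\le\sigma$, since $G\le1$. By (3) and (5),

$$w=\sigma(1-\kappa_p/\beta),\qquad x\le\sigma(1+\delta/\beta).$$

Hence $x+w\le2\sigma$. This gives (a) of Lemma 4.3. It also gives $Z+2\sigma-x\ge X$, so (b) holds because $\rho$ is nonincreasing. Finally,

$$\theta\sigma=\sigma e^{\kappa_p/\beta-1}\ge\sigma\kappa_p/\beta\ge\kappa_p\ge\delta,$$

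which is (c).

(ii) Fix $\sigma\in(\kappa_p,\delta)$, and consider shifted exponential distributions with scale $\sigma$ and location $\mu\ge c_p$. Suppose an equilibrium exists for every such $\mu$. It is unique by Theorem 4.4. Profits are jointly continuous in capacities and $\mu$, and equilibria are locally bounded in $\mu$. So the equilibrium is continuous in $\mu$, and so is $v=c_p+X-\mu$.

At $\mu=c_p$ we have $B(0)=\sigma>\kappa_p$, hence $v=X>0$.

We claim that $v<0$ for large $\mu$. If $v\ge0$, then $w\le\sigma$ by (3), and so $x\ge\mu-c_p-\sigma$. This implies

$$A(x)+B(X)\le\int_{c_b+x}^\infty G(s)\,ds\le(d+2\sigma)G(c_b+x).$$

Since $G(c_p+x+w)\ge e^{-1}G(c_p+x)$, we also have

$$W_A(x)+W_B(X)=G(c_b+x)-G(c_p+x)+G(c_p+x+w)\ge e^{-1}G(c_b+x).$$

By (5), $x\le e(d+2\sigma)$. For large $\mu$ this contradicts $x\ge\mu-c_p-\sigma$, which proves the claim.

Consequently $v$ takes all sufficiently small positive values. For such a value, $w=\sigma-\kappa_pe^{v/\sigma}>v$, so $c_p+x<\mu$. For small $|y|$, the base-load profit from capacity $x+y$ is then

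$$(x+y)\big(\delta+\sigma e^{-(v+y)/\sigma}\big).$$

The first-order condition gives $x=\sigma+\delta e^{v/\sigma}>2\sigma$. The second derivative at $y=0$ is $e^{-v/\sigma}(x/\sigma-2)>0$. So $x$ is not a best response, a contradiction.

(iii) Let $\alpha$ be uniform on $[\mu-\varepsilon,\mu+\varepsilon]$, where

$$\mu=c_p+\delta+(L+4)\kappa_p,\qquad0<\varepsilon<\kappa_p,\qquad\delta\varepsilon<\kappa_p(L\delta-4\kappa_p).$$

The integral $\int_s^\infty G$ equals $\mu-s$ for $s\le\mu-\varepsilon$, and is at most $\varepsilon$ otherwise. Suppose $(x,w)$ is an equilibrium.

If $w=0$, the capacity $\delta+(L+4)\kappa_p/2$ satisfies the base-load firm's first-order condition. By Lemma 2.2(iv) it equals $x$. But then $B(x)=(L+4)\kappa_p/2>\kappa_p$, contrary to (3).

If $w>0$, then $\beta=B(X)>\kappa_p>\varepsilon$, so $c_p+X<\mu-\varepsilon$. Conditions (2) become

$$x=\delta+\beta,\qquad w=\beta-\kappa_p,\qquad\beta=\mu-c_p-x-Lw.$$

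Hence $\beta=2\kappa_p$, and the base-load firm earns $(\delta+2\kappa_p)^2$. At capacity $\mu-\varepsilon-c_p$ we still have $A=d$, so it would earn at least

$$\delta\big(\delta+(L+4)\kappa_p-\varepsilon\big)=(\delta+2\kappa_p)^2+\kappa_p(L\delta-4\kappa_p)-\delta\varepsilon.$$

This is strictly more, a contradiction. ∎

**Proof of Theorem 4.6.** If $\delta\le\kappa_p\min\{1,2/n\}$, Proposition 4.5(i) gives existence. Also $n\delta\le2\kappa_p$, so (4) holds and the equilibrium is unique.

Suppose the inequality fails. For $n=1$, apply Proposition 4.5(ii). For $n\ge2$, we have $n\delta>2\kappa_p$ and $(n-1)\delta\ge n\delta/2>\kappa_p$. So (4) fails, and Theorem 4.4 gives two equilibria. ∎

**Proof of Proposition 4.7.** Profits are continuous in capacities and costs, and equilibria are locally bounded in the costs. A limit of equilibria is an equilibrium, so nonexistence persists.

For multiplicity, take either equilibrium from Part 2 of the proof of Theorem 4.4, and fix any ordering of the firms within each group. Since $f$ is small and nonzero, none of the points $c_m+X_m$ and $c_{m+1}+X_m$ equals $\mu$. So (1) is a smooth function of capacities and costs nearby.

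The Jacobian of the equations (2) with respect to capacities is nonsingular. To see this, take a vector in its kernel. Subtracting the linearized equations of two firms of the same type shows that their components agree. Call the two common components $\dot x$ and $\dot w$, and put $\dot v=n\dot x+L\dot w$. The linearized equations give $\dot w=w'(v)\dot v$ and $\dot x=x'(v)\dot v$. Hence $\mu'(v)\dot v=0$. Since $\mu'(v_\pm)\ne0$, the vector is zero.

By the implicit function theorem, both solutions of (2) persist for nearby costs. Before the perturbation, each firm's best response is unique by Lemma 4.3. Each firm's profit also has a negative second derivative there. For a base-load firm this follows from $\Pi''(0)\le U_1''(0)<0$, as $x<2\sigma$. For a peak firm the second derivative is $W_B(X)(w/\sigma-2)<0$.

After a small perturbation, each profit therefore remains strictly concave near the solution and strictly lower on the rest of $[0,\bar q]$. Both solutions remain equilibria. There are finitely many orderings, so this covers all small perturbations. ∎

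**Proof of Theorem 4.9.** Theorem 4.1 shows that (i) implies (ii), and (ii) implies (iii) and (iv).

If (i) fails, $T$ contains technologies $(c_b,\kappa_b)$ and $(c_p,\kappa_p)$ with $\delta>0$. For $n=1$ and $L>4\kappa_p/\delta$, Proposition 4.5(iii) shows that (iii) fails. For $L=1$ and $n$ large, (4) is violated, and Theorem 4.4 shows that (iv) fails. ∎
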